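\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hW}{\widehat W}
\newcommand{\tW}{\widetilde W}

\title{\LARGE\bf Excitation-Free Deterministic Learning from Exact State Measurements:\\
Near-Best Accuracy along the Trajectory with Few Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper removes the excitation hypothesis from the extended deterministic learning (EDL) theorem of Yuan, Zhou, and Fu, and makes its accuracy along the trajectory nearly the best possible. The setting is theirs: a plant with matched uncertainty, an exactly measured state, and a Gaussian radial-basis-function (RBF) network on a grid. The least-squares memory of EDL is replaced by a minimax fit to short-window samples, selected online by a sup-norm novelty test. If the design region contains a suitable Lyapunov ellipsoid, the state stays in it and converges exponentially to an explicit neighborhood of the origin. With a correction term and short enough windows, it converges exponentially to the origin itself. From the first sample on, the error of the current network at \emph{every} state visited so far is at most $1+2\delta$ times the best regularized uniform error, plus a term that vanishes with the window size. For fixed $\delta\in(0,1/2]$, state and input dimensions $n,m$, and ratio of RBF width to spacing, the learner stores $O((q_L+1)\,p\ln^{n+m+1}p)$ samples over the infinite horizon, and it changes its weights only when it stores one. Here $q_L$ counts the neurons near the trajectory, and $p$ is logarithmic in the network size and the inverse target accuracy. For scalar plants and a wide range of network sizes, this number of changes is optimal among deterministic schemes up to the factor $\ln^3p$. An analytic example shows that the error of EDL can exceed the approximation error by an arbitrarily large factor even when its excitation condition holds.
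\end{abstract}

\section{Introduction}
A controller that has steered a plant through part of the state space has been exposed to the unknown dynamics there. Deterministic learning (DL) asks that this experience be kept in the constant weights of a neural network. The classical theory obtains such weights for Gaussian radial-basis-function (RBF) networks when the motion is recurrent, since the neurons near the orbit are then persistently exciting \cite{WangHill2006,WangHillBook}.

A regulation transient is traversed only once. Concurrent and composite learning handle this by reusing recorded data, provided the data are exciting on some finite interval \cite{Chowdhary2010,PanYu2016,Parikh2019}. Yuan, Zhou, and Fu \cite{YZF} recently localized this requirement. Their \emph{extended deterministic learning} (EDL) theorem assumes that the recorded trajectory stays in the design region and that the neurons near it satisfy a \emph{local finite-time excitation} (local FTE) condition. It concludes that all signals are bounded, that the state and the local weight errors converge to small neighborhoods of zero, and that the model is locally accurate. The learning bounds depend on the length of the record and on the excitation level, which is not known in advance.

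Other results relax excitation in different ways. Shen et al.\ \cite{Shen2024} need none, but their uncertainty is exactly linear in the parameters. When there is an approximation error, a least-squares fit can magnify it at individual states; under random design the magnification is governed by a Lebesgue constant \cite{Maran}. The selective memory of \cite{Fei} keeps one record per cell of a fixed partition, and its convergence analysis assumes partial persistent excitation. Dead-zone algorithms in the tradition of \cite{Yakubovich} make finitely many corrections without excitation, but a later correction may spoil the fit at an earlier state. The closest uniform guarantee that we know is due to Woodruff and Yasuda \cite{WY}. For arbitrary regressors in $\R^q$, their one-pass rule keeps about $q$ samples and preserves uniform norms within a factor of about $\sqrt q$, both up to logarithms. They also show that for general regressors no small summary preserves these norms essentially better.

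This paper shows that for Gaussian networks on a grid the factor can be brought arbitrarily close to one, in closed loop and with no excitation. The state must be measured exactly, and a sampling term of adjustable size is added to the error. In fixed dimension, the number of stored samples is linear in the number of neurons near the trajectory and, per such neuron, nearly logarithmic in the inverse accuracy. Confinement to the design region is derived from an ellipsoid condition. If local FTE happens to hold, an explicit bound on the local weights follows as well. For scalar plants and a range of network sizes, a lower bound shows that the number of weight changes is nearly optimal.

The scheme averages the uncertainty over short windows, as in integral concurrent learning \cite{Parikh2019}. It stores a sample only when a sup-norm test finds it novel, and fits the stored samples in the minimax sense, as in set-membership estimation \cite{MV}. An optional term taken from time-delay control \cite{YT} gives exact regulation. The main work is to count the stored samples. A sup-norm test is mentioned in \cite[Sec.~1.2.2]{WY}, where it is replaced by a quadratic test for the analysis. We analyze it directly by combining three ingredients. The first is amplification by Chebyshev polynomials, used by Barvinok \cite{Barvinok} for offline approximation of convex bodies; powers play the same role for polynomial meshes in \cite{BBCL}. The second is the determinant argument behind online row sampling and eluder dimension bounds \cite{CMP,RVR,WY}. The third is that products of neighboring grid Gaussians span a space of small dimension.

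Section~II recalls EDL and states the problem. Section~III gives the scheme, the main theorem, and the lower bound. Section~IV compares the scheme with EDL on an example, and Section~V concludes.

\section{Preliminaries and Problem Statement}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\|\cdot\|_F$ for the Frobenius norm, and $\col$ for stacking. For a weight matrix, $\langle W\rangle=(1+\|W\|_F^2)^{1/2}$. The estimate of $W^*$ is $\hW$, and $\tW=\hW-W^*$. A subscript $\zeta$ selects the rows belonging to a set $\zeta$ of neurons, and $\bar\zeta$ is the complementary set. A maximum over the empty set is zero. The Chebyshev polynomials are defined by $\mathcal T_k(\cos\vartheta)=\cos k\vartheta$ and $\mathcal U_{k-1}(\cos\vartheta)=\sin k\vartheta/\sin\vartheta$.

\subsection{Extended Deterministic Learning}
The plant of \cite{YZF} is
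\begin{equation}
 \dot x=Ax+B[u+f(x)],\qquad x\in\R^n,\quad u\in\R^m,
 \label{eq:plant}
\end{equation}
with $A,B$ known, $x$ measured exactly, and $f$ unknown and continuously differentiable. Two assumptions are in force throughout.

\emph{(A1)} The pair $(A,B)$ is stabilizable and $\operatorname{rank}B=m$.

\emph{(A2)} On a compact set $\Omega$, $f(x)=W^{*T}S(x)+\eps(x)$ with $\|\eps(x)\|\le\bar\eps$. The entries of $S(x)\in\R^q$ are $S_l(x)=\exp(-\|x-c_l\|^2/\eta^2)$, and the centers $c_l$ form a rectangular grid of spacing $h$.

Thus $\|S\|\le\sqrt q$, and $L_S=\sqrt q/\eta$ is a Lipschitz constant of $S$. Let $P\succ0$ solve $A^TP+PA-PBB^TP+I=0$. With $K=-k_cB^TP$, $k_c>1/2$, and $A_K=A+BK$,
\begin{equation}
 A_K^TP+PA_K=-I-(2k_c-1)PBB^TP.
 \label{eq:lyap}
\end{equation}

Let $S_f$ and $y_f$ be the responses of the filter $1/(s+\lambda_f)$, started at rest, to $S(x)$ and $f(x)$. The signal $y_f$ can be computed from $x$ and $u$. EDL accumulates $M=\int S_fS_f^Td\tau$ and $Q=\int S_fy_f^Td\tau$ over an interval $[t_a,t_b]$, holds them constant afterwards, and applies
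\begin{equation}
 u=Kx-\hW^TS(x),\qquad
 \dot{\hW}=\gamma\big[S(x)x^TPB-\sigma_0\hW-\kappa(M\hW-Q)\big]
 \label{eq:edl}
\end{equation}
with $\lambda_f,\gamma,\sigma_0,\kappa>0$. Theorem~1 of \cite{YZF} requires the local FTE condition
\begin{equation}
 \int_{t_a}^{t_b}S_{f,\zeta}S_{f,\zeta}^T\,d\tau\succeq\alpha_\zeta I,\qquad \alpha_\zeta>0,
 \label{eq:fte}
\end{equation}
for the set $\zeta$ of locally active neurons.

\subsection{Problem Statement}
Fix a regularization level $\sigma\in(0,1]$. The best regularized uniform error on the states visited up to time $t$ is
\begin{equation}
 E(t)=\min_{W}\max\Big\{\sigma\langle W\rangle,\ \max_{0\le\tau\le t}\|f(x(\tau))-W^TS(x(\tau))\|\Big\}.
 \label{eq:E}
\end{equation}
This is what could be achieved offline with full knowledge of $f$ and of the trajectory. While $x$ stays in $\Omega$,
\[
 E(t)\le\eps_0\triangleq\max\{\bar\eps,\sigma\langle W^*\rangle\}.
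\]
The goal is to regulate $x$ and to keep the error of the current network close to $E(t)$ at all visited states. We want to do so without \eqref{eq:fte}, and with a small memory that stays bounded as $t\to\infty$.

\section{Main Results}
Choose $\delta\in(0,1/2]$, $T_s>0$, and
\begin{equation}
 0<\rho\le\frac{\delta\sigma}{2L_S}.
 \label{eq:rho}
\end{equation}
Set $t_0=0$ and $x_i=x(t_i)$, where $t_{i+1}$ is the first $t>t_i$ at which $\|x(t)-x_i\|=\rho$ or $t=t_i+T_s$. With $B^\dagger=(B^TB)^{-1}B^T$, define for $i\ge1$
\begin{equation}
 y_i=\frac{B^\dagger}{t_i-t_{i-1}}\Big[x_i-x_{i-1}-\int_{t_{i-1}}^{t_i}(Ax+Bu)\,d\tau\Big],
 \qquad z_i=\col(S(x_i),y_i).
 \label{eq:sample}
\end{equation}
By \eqref{eq:plant}, $y_i$ is the mean of $f(x(\tau))$ over the window $[t_{i-1},t_i]$.

The memory after $i$ windows is an index set $Z_i\subset\{1,\dots,i\}$, with $Z_0=\emptyset$. An index set $Z$ defines a norm on $\R^{q+m}$:
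\[
 |a|_Z=\max\Big\{\sigma\|a\|,\ \max_{j\in Z}|a^Tz_j|\Big\}.
\]

\textbf{Definition 1 (sup-norm novelty):}
The sample $z_i$ is \emph{novel} if
\begin{equation}
 \max\{a^Tz_i:\ |a|_{Z_{i-1}}\le1\}>1+\delta.
 \label{eq:novel}
\end{equation}

A novel sample is stored, so that $Z_i=Z_{i-1}\cup\{i\}$. Any other sample is discarded, and $Z_i=Z_{i-1}$. The test is a sup-norm counterpart of the leverage index in \cite[Remark~2]{YZF}. On $[t_i,t_{i+1})$, the estimate $\hW$ is the minimizer of least Frobenius norm of the convex, coercive function
\begin{equation}
 J_i(W)=\max\Big\{\sigma\langle W\rangle,\ \max_{j\in Z_i}\|y_j-W^TS(x_j)\|\Big\}.
 \label{eq:fit}
\end{equation}
Hence $\hW$ starts at zero and changes only when a sample is stored. The controller is
\begin{equation}
 u=Kx-\hW^TS(x)-\chi u_r,\qquad \chi\in\{0,1\},
 \label{eq:control}
\end{equation}
where $u_r=0$ on $[0,t_1)$ and $u_r=y_i-\hW^TS(x_i)$ on $[t_i,t_{i+1})$ for $i\ge1$. For $\chi=0$ this is the control law in \eqref{eq:edl}.

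The remaining quantities are needed only to state the result. Let
\[
 \omega=\max\{\|f(x)-f(x')\|:\ x,x'\in\Omega,\ \|x-x'\|\le3\rho\},\qquad
 \eps_1=\min\{(1+2\delta)\eps_0+3\omega,\ 7\eps_0\},
\]
and note that $\omega=O(\rho)$. With $V(x)=x^TPx$ and $\lambda_P=\lambda_{\max}(P)$, let
\[
 V_0=\Big(\sqrt{V(x(0))}+\rho\sqrt{\lambda_P}\Big)^2,\qquad
 V_\infty=\frac{\lambda_P\eps_1^2}{2k_c-1}.
\]
With $\bar f=\max_\Omega\|f\|$, let
\[
 p=\ln\frac{4\sqrt{q+\bar f^2}}{\delta\sigma},\qquad r=\eta\sqrt p,\qquad \bar q=(1+3r/h)^n.
\]
Let $q_L\le q$ be the number of centers within distance $2r$ of the trajectory in the maximum norm. Finally, let $k$ be the least positive integer with
\begin{equation}
 e^{2k\sqrt\delta/3}\ge60\,\bar q\,(k+1)^{n+m+1}p/\sqrt\delta,
 \label{eq:k}
\end{equation}
and put
\begin{equation}
 \bar N=15\,(3^nq_L+1)(k+1)^{n+m+1}p/\sqrt\delta.
 \label{eq:Nbar}
\end{equation}
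Taking logarithms in \eqref{eq:k} shows that $k\le C_{n,m}\delta^{-1/2}\ln(\bar qp/\delta)$, with $C_{n,m}$ depending only on $n,m$. For fixed $n,m,\delta$, and $\eta/h$, therefore,
\[
 \bar N=O\big((q_L+1)\,p\ln^{n+m+1}p\big).
\]

\textbf{Theorem 1 (learning without excitation):}
Consider the plant \eqref{eq:plant} under (A1) and (A2), with the scheme \eqref{eq:rho}--\eqref{eq:control}. Suppose that
\begin{equation}
 \{x:V(x)\le c\}\subset\Omega\quad\text{for some }c>\max\{V_0,V_\infty\}.
 \label{eq:ellipsoid}
\end{equation}
Then the following statements hold.

(i) The solution exists for all $t\ge0$, $x$ stays in $\Omega$, and all signals are bounded. In particular, $\|\hW\|_F\le(1+\delta)\eps_0/\sigma$. The window lengths have a positive lower bound.

(ii) For $t\ge t_1$, $V(x(t))\le e^{-(t-t_1)/\lambda_P}V_0+V_\infty$. If $\chi=1$ and $T_s$ is small enough to satisfy \eqref{eq:smallgain} below, then $\|x(t)\|=O(e^{-t/(4\lambda_P)})$.

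(iii) At most $\bar N$ samples are ever stored. Hence $\hW$ changes at most $\bar N$ times and is eventually constant. If \eqref{eq:fte} happens to hold for some $\zeta$, $\lambda_f$, and $[t_a,t_b]$, then for all $t\ge\max\{t_1,t_b\}$,
\begin{equation}
 \|\tW_\zeta(t)\|\le\eps_0\sqrt{\frac{t_b-t_a}{\alpha_\zeta}}
 \Big(\frac6{\lambda_f}+\frac{3\delta_{S_f}}{\sigma}\Big),\qquad
 \delta_{S_f}\triangleq\max_{[t_a,t_b]}\|S_{f,\bar\zeta}\|.
 \label{eq:weights}
\end{equation}

(iv) With or without excitation, for all $t\ge t_1$,
\begin{equation}
 \max_{0\le\tau\le t}\|f(x(\tau))-\hW^T(t)S(x(\tau))\|
 \le\min\{(1+2\delta)E(t)+3\omega,\ 7\eps_0\}.
 \label{eq:main}
\end{equation}

\emph{Proof:}
The learning bound is proved first, since it does not depend on the control law. Stability then follows from it, and the stored samples are counted last.

\emph{Step 1: accuracy at all visited states.}
Let $t\in[t_i,t_{i+1})$ with $i\ge1$, and suppose that $x$ stays in $\Omega$ on $[0,t]$. For $1\le j\le i$ and every $a$,
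\[
 |a^Tz_j|\le(1+\delta)|a|_{Z_i}.
\]
This is immediate if $z_j$ was stored. Otherwise it follows from the failure of \eqref{eq:novel} and from $|a|_{Z_{j-1}}\le|a|_{Z_i}$. Take $a=\col(-Wv,v)$ with $W$ arbitrary and $\|v\|=1$. Then $a^Tz_j=v^T(y_j-W^TS(x_j))$ and $|a|_{Z_i}\le J_i(W)$. Maximizing over $v$ gives
\begin{equation}
 \|y_j-W^TS(x_j)\|\le(1+\delta)J_i(W).
 \label{eq:allsamples}
\end{equation}

Each $\tau\in[0,t]$ lies in $[t_{j-1},t_{j+1}]$ for some $1\le j\le i$. For any such pair $(\tau,j)$, the point $x(\tau)$ is within $2\rho$ of $x_j$ and within $3\rho$ of every state in the window $[t_{j-1},t_j]$. By \eqref{eq:rho} and the definition of $\omega$,
\begin{equation}
 \|S(x(\tau))-S(x_j)\|\le\delta\sigma,\qquad \|f(x(\tau))-y_j\|\le\omega.
 \label{eq:near}
\end{equation}
Since $\sigma\|W\|\le J_i(W)$, \eqref{eq:allsamples} and \eqref{eq:near} yield
\begin{equation}
 \|y_j-W^TS(x(\tau))\|\le(1+2\delta)J_i(W)\qquad\text{for every }W.
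 \label{eq:alltimes}
\end{equation}

Comparing $\hW$ with a minimizer in \eqref{eq:E} gives $J_i(\hW)\le E(t)+\omega$. Therefore
\[
 \|f(x(\tau))-\hW^T(t)S(x(\tau))\|\le\omega+(1+2\delta)(E(t)+\omega)\le(1+2\delta)E(t)+3\omega.
\]
Next, averaging (A2) over a window and using \eqref{eq:near} gives $\|y_j-W^{*T}S(x_j)\|\le\bar\eps+\delta\sigma\|W^*\|$. Hence $J_i(\hW)\le J_i(W^*)\le(1+\delta)\eps_0$. Applying \eqref{eq:alltimes} to both $\hW$ and $W^*$, and using $\delta\le1/2$, we obtain
\begin{equation}
 \|\tW^T(t)S(x(\tau))\|\le6\eps_0,\qquad
 \|\hW(t)\|_F\le\frac{(1+\delta)\eps_0}{\sigma},\qquad
 \|\tW(t)\|_F\le\frac{3\eps_0}{\sigma}.
 \label{eq:tilde}
\end{equation}
The first of these bounds and (A2) give the bound $7\eps_0$. Thus \eqref{eq:main} holds as long as $x$ stays in $\Omega$, and its right side is at most $\eps_1$.

\emph{Step 2: boundedness of the closed loop.}
The closed loop is
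\[
 \dot x=A_Kx+Bd,\qquad d=f(x)-\hW^TS(x)-\chi u_r.
\]
On each window its right side is continuously differentiable and $x$ moves by at most $\rho$, so the solution is defined window by window. We claim that $\|d(t)\|\le\eps_1$ for $t\ge t_1$, as long as $x$ stays in $\Omega$. For $\chi=0$ this is Step~1 with $\tau=t$. For $\chi=1$ and $t\in[t_i,t_{i+1})$,
\begin{equation}
 d=f(x)-y_i-\hW^T\big(S(x)-S(x_i)\big),
 \label{eq:d}
\end{equation}
so $\|d\|\le\omega+\eps_0$ by \eqref{eq:near} and \eqref{eq:tilde}. Moreover, (A2) gives $\omega\le2\bar\eps+3\rho L_S\|W^*\|\le3\eps_0$. Hence $\omega+\eps_0\le\eps_1$, which proves the claim.

On $[0,t_1]$ we have $V\le V_0$. Afterwards, while $V\le c$, \eqref{eq:lyap} gives
\[
 \dot V=-\|x\|^2-(2k_c-1)\|B^TPx\|^2+2x^TPBd
 \le-\|x\|^2+\frac{\eps_1^2}{2k_c-1}\le-\frac{V-V_\infty}{\lambda_P}.
\]
Thus $V\le\max\{V_0,V_\infty\}<c$, and $V$ never reaches $c$. So $x$ stays in $\Omega$, and $\hW$, $y_i$, $u$, and $\dot x$ are bounded. If $\bar v>0$ bounds $\|\dot x\|$, every window lasts at least $\min\{T_s,\rho/\bar v\}$, so $t_i\to\infty$. This proves (i), (iv), and the first part of (ii).

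\emph{Step 3: exact regulation.}
Let $\chi=1$, and set
\[
 \mu=\frac1{4\lambda_P},\quad c_P=\sqrt{\frac{\lambda_P}{\lambda_{\min}(P)}},\quad
 c_B=\|B\|\Big(1+\frac{c_P\|A_K\|}{\mu}\Big),\quad
 L_d=\max_\Omega\Big\|\frac{\partial f}{\partial x}\Big\|+\frac{2L_S\eps_0}{\sigma}.
\]
The condition on $T_s$ is
\begin{equation}
 4T_se^{2\mu T_s}L_dc_B\le1.
 \label{eq:smallgain}
\end{equation}
By \eqref{eq:lyap}, $\|e^{A_Kt}\|\le c_Pe^{-2\mu t}$. Fix $t$, and let $d_t=\sup_{s\le t}e^{\mu s}\|d(s)\|$, which is finite. Variation of constants gives, for $s\le t$,
\begin{equation}
 e^{\mu s}\|x(s)\|\le c_P\|x(0)\|+\frac{c_P\|B\|}{\mu}d_t,\qquad
 e^{\mu s}\|\dot x(s)\|\le c_x+c_Bd_t,
 \label{eq:voc}
\end{equation}
where $c_x=c_P\|A_K\|\|x(0)\|$. For $s\in[t_i,t_{i+1})$ with $i\ge1$, we have $s-t_{i-1}\le2T_s$. If also $s\le t$, then \eqref{eq:d}--\eqref{eq:voc} give
\[
 e^{\mu s}\|d(s)\|\le e^{\mu s}L_d\int_{t_{i-1}}^s\|\dot x\|\,d\tau
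 \le2T_se^{2\mu T_s}L_d(c_x+c_Bd_t)\le\frac{c_x}{2c_B}+\frac{d_t}2.
\]
For $s<t_1$, $e^{\mu s}\|d(s)\|\le e^{\mu T_s}\bar f$. Hence $d_t\le\max\{e^{\mu T_s}\bar f,\ c_x/c_B\}$ for every $t$, and \eqref{eq:voc} completes the proof of (ii).

\emph{Step 4: local weights under local FTE.}
Let $t\ge\max\{t_1,t_b\}$, and hold $\tW=\tW(t)$ fixed. Filtering the first bound in \eqref{eq:tilde} gives $\|\tW^TS_f(\tau)\|\le6\eps_0/\lambda_f$ for $\tau\le t$. So for every unit vector $v$,
\[
 \alpha_\zeta\|\tW_\zeta v\|^2\le\int_{t_a}^{t_b}\big(v^T\tW^TS_f-v^T\tW_{\bar\zeta}^TS_{f,\bar\zeta}\big)^2d\tau
 \le(t_b-t_a)\Big(\frac{6\eps_0}{\lambda_f}+\frac{3\eps_0\delta_{S_f}}{\sigma}\Big)^2.
\]
This is \eqref{eq:weights}. It remains to count the stored samples.

\emph{Step 5: a rank inequality.}
Let $G\in\R^{N\times N}$ have rank at most $D$, and suppose that
\begin{equation}
 |G_{ij}|\le1\ \ (i<j),\qquad G_{jj}\ge H\ge\max\{N,2\},\qquad |G_{ij}|\le U\ \ (\text{all }i,j).
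 \label{eq:G}
\end{equation}
We show that
\begin{equation}
 N\ln H\le5D\ln U.
 \label{eq:rank}
\end{equation}
Let $g_i^T$ be the rows of $G$, and let $X_j=I+\sum_{i\le j}g_ig_i^T$. The $(j,j)$ entry of $X_{j-1}$ is $1+\sum_{i<j}G_{ij}^2\le j\le H$. By the Cauchy--Schwarz inequality,
\[
 H^2\le G_{jj}^2\le(X_{j-1})_{jj}\;g_j^TX_{j-1}^{-1}g_j.
\]
Hence $\det X_j/\det X_{j-1}=1+g_j^TX_{j-1}^{-1}g_j\ge H$, and $\det X_N\ge H^N$. On the other hand, $X_N=I+G^TG$ has at most $D$ eigenvalues different from one. Each is at most $1+N^2U^2\le U^5$, because $U\ge\max\{N,2\}$. Thus $H^N\le U^{5D}$, as claimed.

\emph{Step 6: the number of stored samples.}
Partition $\R^n$ into half-open cubes of side $r$ with edges parallel to those of the grid. Call a neuron \emph{local} to a cube if its center lies in the concentric open cube of side $3r$. The local centers form a rectangular subgrid with at most $\bar q$ points, and every other neuron is at most $e^{-r^2/\eta^2}=e^{-p}$ on the cube.

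Group the stored samples by the cube containing $x_i$, merging all cubes that have no local neuron into one group. Fix a group, let $q'\ge0$ be its number of local neurons, and renumber its samples $z_1,z_2,\dots$ in order of arrival. By \eqref{eq:novel}, there are vectors $a_j$ with
\[
 \|a_j\|\le1/\sigma,\qquad |a_j^Tz_i|\le1\ \ (i<j),\qquad a_j^Tz_j>1+\delta.
\]
Let $\ell_j(x,y)$ be the function $a_j^T\col(S(x),y)$ with the nonlocal neurons deleted. At each sample of the group, the deletion changes the value by at most $\sqrt q\,e^{-p}/\sigma\le\delta/4$. Define
\[
 \phi_j(x,y)=\mathcal T_k\Big(\frac{\ell_j(x,y)}{1+\delta/4}\Big),\qquad G_{ij}=\phi_j(x_i,y_i).
\]

We first bound the entries of $G$. For $i<j$ the argument of $\mathcal T_k$ lies in $[-1,1]$, so $|G_{ij}|\le1$. For $i=j$, with $\theta=2\sqrt\delta/3$, the argument is at least
\[
 \frac{1+3\delta/4}{1+\delta/4}\ge1+\frac{4\delta}9=1+\theta^2\ge\cosh\theta.
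\]
Since $\mathcal T_k(\cosh s)=\cosh ks$, it follows that $G_{jj}\ge H\triangleq e^{k\theta}/2$. For all $i,j$, the argument has modulus at most $\sqrt{q+\bar f^2}/\sigma\le e^p/2\le\cosh p$. Hence $|G_{ij}|\le U\triangleq e^{kp}$.

We next bound the rank. Each $\phi_j$ is a linear combination of terms formed by multiplying $l\le k$ local Gaussians and a monomial in $y$ of degree at most $k$. There are at most $(k+1)^m$ such monomials. Also,
\[
 S_{i_1}(x)\cdots S_{i_l}(x)=\text{const}\cdot
 \exp\Big(\frac{-l\|x\|^2+2x^T(c_{i_1}+\dots+c_{i_l})}{\eta^2}\Big),
\]
so up to a constant factor this product depends only on $l$ and the sum of the centers. If the subgrid has $n_s$ points along axis $s$ and $l\ge1$, that sum takes at most $\prod_s(l(n_s-1)+1)\le l^nq'$ values. All the $\phi_j$ therefore lie in one linear space of dimension at most
\[
 (k+1)^m\Big(1+q'\sum_{l=1}^kl^n\Big)\le D\triangleq\max\{1,q'\}(k+1)^{n+m+1}.
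\]
Consequently every leading square block of $G$ has rank at most $D$.

Put $N'=15Dp/\sqrt\delta$. By \eqref{eq:k}, $H\ge2N'\ge2$, and hence $\ln H\ge k\theta/2$. Suppose that the group has more than $N'$ samples, and take the first $N=\lfloor N'\rfloor+1\le H$ of them. Then \eqref{eq:G} holds, and \eqref{eq:rank} gives
\[
 N\le\frac{5Dkp}{k\theta/2}=N',
\]
a contradiction. So the group has at most $N'$ samples.

Finally, a neuron is local to at most $3^n$ cubes, and a neuron local to a visited cube is counted in $q_L$. The sum of $\max\{1,q'\}$ over the nonempty groups is thus at most $3^nq_L+1$. Summing $N'$ over these groups gives at most $\bar N$, which completes the proof of (iii). \hfill$\square$

\textbf{Remark 1:}
If $0<\bar\eps\le1$ and a bound $R\ge\langle W^*\rangle$ is known, the natural choice is $\sigma=\bar\eps/R$. Then $\eps_0=\bar\eps$, $\|\hW\|_F\le3R/2$, and the error in \eqref{eq:main} is at most $(1+2\delta)\bar\eps+O(\rho)$. Formula \eqref{eq:Nbar} does not involve $\rho$ or $T_s$, so the sampling term can be reduced without enlarging it. Because $P$ does not depend on $k_c$, condition \eqref{eq:ellipsoid} can be met by taking $\rho$ small and $k_c$ large whenever $x(0)$ is interior to a sublevel set of $V$ contained in $\Omega$. The condition is used only to keep $x$ in $\Omega$, and can be dropped if this is assumed. Steps~1 and 4--6 apply under any bounded input that keeps $x$ in $\Omega$, so they also cover tracking and recurrent motion.

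\textbf{Remark 2:}
Accuracy extends off the trajectory in two ways. At a point $x\in\Omega$ within distance $s$ of a visited state, \eqref{eq:tilde} bounds the error by $7\eps_0+3L_Ss\,\eps_0/\sigma$. Under \eqref{eq:fte}, the error at any $x\in\Omega$ is at most $\bar\eps+\|\tW_\zeta\|\|S_\zeta(x)\|+3\eps_0\|S_{\bar\zeta}(x)\|/\sigma$, with $\|\tW_\zeta\|$ bounded by \eqref{eq:weights}. This is an explicit form of the regional conclusion of \cite[Theorem~1]{YZF}.

\textbf{Remark 3:}
The count relies on the Gaussian structure. There are exponentially many unit vectors in $\R^q$ whose pairwise inner products have modulus at most $1/2$. If they were presented as regressors, with $y_i=0$ and $\sigma\le1/2$, then $a=2z_i$ would show each of them to be novel.

\textbf{Remark 4:}
Both \eqref{eq:novel} and \eqref{eq:fit} are second-order cone programs, and the analysis treats them as solved instantly. The fit is needed at most $\bar N$ times, whereas the test is run after every window. No state derivative is used, but \eqref{eq:sample} divides by a short window length and would amplify measurement noise. Like the theorem of \cite{YZF}, Theorem~1 makes no claim for noisy measurements.

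\medskip
The next result shows that the number of weight changes cannot be reduced much, even if accuracy is required only at the current state. By a \emph{deterministic causal scheme} we mean any rule that determines $u(t)$ and $\hW(t)$ from $x|_{[0,t]}$ and yields unique closed-loop solutions. Its memory and computation are unrestricted.

\textbf{Theorem 2 (necessary number of updates):}
For all $h,\eta>0$ and $C\ge1$ there are $c_*,\eps_*>0$ with the following property. Let
\[
 0<\bar\eps\le\eps_*,\qquad \sqrt{\ln(1/\bar\eps)}\le q\le\bar\eps^{-1/2}.
\]
Consider the scalar plant $\dot x=u+f(x)$ with $x(0)=-qh$ and centers $c_l=x(0)+lh$, $l=1,\dots,q$. Let $\mathcal F$ be the set of smooth $f$ with $\sup_\R|f-W^{*T}S|\le\bar\eps$ for some $\|W^*\|\le1$. Suppose that, for every $f\in\mathcal F$, a deterministic causal scheme brings the state to $x(0)/2$ and keeps
\begin{equation}
 |f(x(t))-\hW^T(t)S(x(t))|\le C\bar\eps
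 \label{eq:req}
\end{equation}
from the time that $x$ first reaches $c_1$. Then for some $f\in\mathcal F$, the estimate $\hW$ changes at least $c_*q\ln(1/\bar\eps)$ times.

\emph{Proof:}
We build a mistake tree in the sense of \cite{Littlestone} out of Jackson-type kernels. Use the coordinate $\xi=x-x(0)$, in which the centers are $h,\dots,qh$. Implied constants depend only on $h,\eta,C$, and $\bar\eps$ is taken small in terms of these.

\emph{Step 1: networks that are small behind a point and large just ahead of it.}
Let
\[
 b=\left\lfloor\frac14\sqrt{\frac{\ln(1/\bar\eps)}{2+h^2/\eta^2}}\right\rfloor,\qquad
 F(w)=\Big(\frac{\mathcal U_{b-1}(\sqrt w)}b\Big)^4.
\]
Then $2\le b\le q/4$, and $F$ is a polynomial of degree $2b-2$. By the recurrence $\mathcal U_{l+1}(s)=2s\,\mathcal U_l(s)-\mathcal U_{l-1}(s)$, the moduli of its coefficients sum to at most $3^{4b}$. Moreover, $F(1)=1$ and
\begin{equation}
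 0\le F(w)\le\min\Big\{1,\frac1{b^4(1-w)^2}\Big\}\ \ (0\le w<1),\qquad
 F(e^s)\ge\Big(\frac{b^2s}8\Big)^4\ \ (s\ge0).
 \label{eq:F}
\end{equation}
The first bound follows by putting $w=\cos^2\vartheta$. The second holds because $\mathcal U_{b-1}$ is convex on $[1,\infty)$, with value $b$ and slope $b(b^2-1)/3$ at $1$.

Let $\beta=2h/\eta^2$, and fix $\Lambda\ge8$ with $(\Lambda/8)^4e^{-4h^2/\eta^2}>5C$. Put
\[
 \Delta=\frac{\Lambda}{\beta b^2}\le h,\qquad N=\Big\lfloor\frac{qh}{4\Delta}\Big\rfloor,\qquad
 \xi_j=h+(j-1)\Delta\quad(1\le j\le N+1).
\]
Then $N$ is of exact order $q\ln(1/\bar\eps)$, and $\xi_{N+1}\le qh/2$. For $j\le N$, let $\bar c_j$ be the largest center not exceeding $\xi_j$, and define
\[
 \varphi_j(\xi)=e^{-(\xi-\bar c_j)^2/\eta^2}F\big(e^{\beta(\xi-\xi_j)}\big)\ge0.
\]
Completing the square gives
\[
 e^{-(\xi-\bar c_j)^2/\eta^2}e^{l\beta(\xi-\xi_j)}
 =e^{l^2h^2/\eta^2-l\beta(\xi_j-\bar c_j)}\,e^{-(\xi-\bar c_j-lh)^2/\eta^2},
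\]
and $\bar c_j+lh$ is a center for $0\le l\le2b$. So $\varphi_j$ is a network output whose weight vector has norm at most $3^{4b}e^{4b^2h^2/\eta^2}\le\bar\eps^{-1/4}$. Since $0\le\xi_{j+1}-\bar c_j\le2h$, \eqref{eq:F} gives
\begin{equation}
 \varphi_j(\xi_j)\le1,\qquad \varphi_j(\xi_{j+1})>5C.
 \label{eq:jump}
\end{equation}

\emph{Step 2: a family of admissible plants.}
Choose $\xi_j'\in(\xi_j,\xi_{j+1})$ so that $\varphi_j\le2$ on $[\xi_j,\xi_j']$. Let $\psi_j:\R\to[0,1]$ be smooth, equal to $0$ up to $\xi_j$ and to $1$ from $\xi_j'$ on. For signs $s_j=\pm1$, put
\[
 f=\frac{\bar\eps}5\sum_{j=1}^Ns_j\psi_j\varphi_j,\qquad
 W^{*T}S=\frac{\bar\eps}5\sum_{j=1}^Ns_j\varphi_j.
\]
Then $\|W^*\|\le N\bar\eps^{3/4}\le1$. To see that $f\in\mathcal F$, it suffices to check that $\sum_j(1-\psi_j(\xi))\varphi_j(\xi)\le5$ for every $\xi$. Split the indices into four sets.
\begin{itemize}
\item Among those with $\xi_j<\xi$, at most one contributes, and it contributes at most $2$.
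\item The first index $j_0$ with $\xi_{j_0}\ge\xi$, if there is one, contributes at most $1$.
\item If $j=j_0+l$ with $l\ge1$ and $\beta(\xi_j-\xi)\le1$, then $1-e^{\beta(\xi-\xi_j)}\ge\beta l\Delta/2$. By \eqref{eq:F}, $\varphi_j(\xi)\le4/(\Lambda l)^2$. These terms sum to at most $1$.
\item For the remaining indices, $1-e^{\beta(\xi-\xi_j)}\ge1/2$, so $\varphi_j(\xi)\le4b^{-4}e^{-(\xi-\bar c_j)^2/\eta^2}$. Each center equals $\bar c_j$ for $O(b^2)$ indices, and the Gaussians of the grid sum to $O(1)$. These terms sum to $O(b^{-2})\le1$.
\end{itemize}

\emph{Step 3: choice of the signs.}
Let $\tau_j$ be the first time at which the state reaches $\xi_j$. On $(-\infty,\xi_j]$, $f$ depends only on $s_1,\dots,s_{j-1}$. By causality, so do $\tau_j$ and $\hW(\tau_j)$. Suppose that these signs have been chosen. By \eqref{eq:jump}, the two choices of $s_j$ give values of $f(\xi_{j+1})$ that are more than $2C\bar\eps$ apart, and later signs do not affect them. Choose $s_j$ so that the weights $\hW(\tau_j)$ have error greater than $C\bar\eps$ at $\xi_{j+1}$. Then \eqref{eq:req} forces $\hW(\tau_{j+1})\ne\hW(\tau_j)$. Doing this for $j=1,\dots,N$ produces at least $N$ changes. \hfill$\square$

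\textbf{Remark 5:}
In the setting of Theorem~2, take $\Omega=[-2qh,2qh]$, $k_c=1$, $\delta=1/2$, and $\sigma=\bar\eps/2$. For small $\bar\eps$, Theorem~1 shows that the proposed scheme meets the requirements with $C=7$. Here $p$ is of order $\ln(1/\bar\eps)$, so the scheme makes $O(q\ln(1/\bar\eps)\,[\ln\ln(1/\bar\eps)]^3)$ changes. The two bounds differ only by the iterated logarithm. Theorem~2 concerns weight changes, and it does not exclude a smaller memory that deletes old samples.

\section{Illustrative Example}
The following example is solved analytically. It shows that the EDL learner \eqref{eq:edl} satisfies no bound like \eqref{eq:main} with an absolute constant, even under local FTE. Consider
\[
 \dot x=u+f(x),\qquad f\equiv\bar\eps>0,\qquad x(0)=1,\qquad \Omega=[-2,2],
\]
with one neuron $S(x)=e^{-(x-1)^2/\eta^2}$. Then $P=1$, and (A2) holds with $W^*=0$. We have $S\ge\underline s\triangleq e^{-9/\eta^2}$ on $\Omega$, and $S\le\bar s\triangleq e^{-1/(4\eta^2)}$ on $[-1/2,1/2]$.

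Run \eqref{eq:edl} with any fixed gains, $\hW(0)=0$, and $t_a=0$. Let $\bar w=\bar\eps/\underline s$. While $x\in\Omega$, we have $0\le y_f\le\bar wS_f$, and hence $0\le Q\le\bar wM$. Let $w$ be $\hW$ minus its projection onto $[0,\bar w]$. Then $w\hW\ge w^2$ and $w(M\hW-Q)\ge0$, so $V_1=x^2+w^2/\gamma$ satisfies
\[
 \dot V_1\le-2k_cx^2+2\bar w|x|-2\sigma_0w^2\le-\min\{1/2,\,2\sigma_0\gamma\}V_1+2\bar w^2.
\]
Fix $\bar\eps$ small enough. Then $|x|\le1$ for all $t$, and $|x|\le1/2$ after a time $T_1$ that does not depend on $t_b$. So EDL regulates the plant.

Now let $t_b$ grow. Since $S\ge\underline s$, we have $M(t_b)\to\infty$, and local FTE holds with an arbitrarily large level $\alpha_\zeta=M(t_b)$. For $t\ge T_1$,
\[
 S_f(t)\le\frac{\bar s}{\bar\eps}\,y_f(t)+\frac{e^{-\lambda_f(t-T_1)}}{\lambda_f}.
\]
Multiplying by $S_f\le1/\lambda_f$ and integrating gives $M(t_b)\le(\bar s/\bar\eps)Q(t_b)+O(1)$. After $t_b$, \eqref{eq:edl} gives $\dot{\hW}\ge\gamma[\kappa Q-1-(\sigma_0+\kappa M)\hW]$. For all large $t_b$, therefore,
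\[
 \liminf_{t\to\infty}\hW(t)\ge\frac{\kappa Q(t_b)-1}{\sigma_0+\kappa M(t_b)}\ge\frac{\bar\eps}{2\bar s}.
\]
At the visited state $x=1$, the EDL model thus satisfies
\[
 \liminf_{t\to\infty}|f(1)-\hW(t)S(1)|\ge\Big(\tfrac12e^{1/(4\eta^2)}-1\Big)\bar\eps,
\]
and the factor is unbounded as $\eta\to0$. The long stay near the origin dominates the least-squares memory and spoils the fit on the transient. This is consistent with \cite[Theorem~1]{YZF}, whose constants grow with $t_b-t_a$.

For the proposed scheme, take $\sigma=\bar\eps$. Then $\eps_0=\bar\eps$ and $\omega=0$, and \eqref{eq:ellipsoid} holds with $c=4$ for small $\bar\eps$. From the first sample on, the error at every visited state is at most $(1+2\delta)\bar\eps$, whatever the value of $\eta$.

\section{Conclusion}
For matched uncertainties, exact state measurements, and Gaussian networks on a grid, learning along the trajectory requires no excitation. Under an ellipsoid condition on the design region, a minimax fit to samples chosen by a sup-norm test regulates the plant. Up to a sampling term, it also stays within a factor $1+2\delta$ of the best regularized error on all visited states. The number of stored samples is bounded over the infinite horizon and is governed by the neurons near the trajectory. For the scalar plants of Theorem~2, the number of weight changes is optimal up to a power of $\ln\ln(1/\bar\eps)$. Noisy measurements and lower bounds in higher dimensions are not treated here.

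\end{document}
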